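\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theor}{Theorem}
\newtheorem{example}{\sc Example}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\df}{\,\mathrm{d}}

\begin{document}

\title{Breiman's bias: a proof by swapping weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel K-means with a narrow kernel tends to cut a small dense clump out of the data. Marin, Tang, Ben Ayed and Boykov explained this {\em Breiman's bias} by proving that the continuous Gini criterion is optimized by isolating the density mode. We give a simpler proof of their theorem. Up to a constant, the objective is an average of the mean densities in the two clusters, with each cluster receiving the weight of the {\em other} one. Both the optimal value and the partitions approaching it can be read off this identity. The same identity handles any number of clusters and shows that only mode-isolating partitions are nearly optimal. It also shows that a hypothesis left implicit in the original statement, that the density has no flat top, is necessary.
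\end{abstract}

\section{Introduction}

Kernel K-means \cite{scholkopf} is a standard tool for finding clusters with non-linear boundaries. At small bandwidths it often returns one tiny dense cluster and one cluster holding everything else \cite{shi}. The main theorem of Marin et al.\ \cite[Theorem 2]{marin} traces this behaviour to a continuous version of the Gini criterion. Section~\ref{sec:criteria} recalls the criteria involved, and Section~\ref{sec:known} reviews that theorem and its relatives.

Section~\ref{sec:main} contains the whole of the new proof. The later sections are by-products: Section~\ref{sec:many} describes all nearly optimal partitions into $K$ clusters, and Section~\ref{sec:discussion} examines the assumptions on the density.

\subsection{From kernel K-means to the Gini criterion}\label{sec:criteria}

Given features $f_p\in\R^N$ and a kernel $\kappa$, kernel K-means looks for clusters $S^1,\dots,S^K$ minimizing
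\begin{equation}\label{eq:kkm}
-\sum_k \frac{1}{|S^k|}\sum_{p,q\in S^k}\kappa(f_p,f_q).
\end{equation}
For a normalized kernel, the $k$-th term adds up the values of a kernel density estimate for $S^k$ over the points of that cluster \cite{girolami}. Replacing estimates by true densities and sums by integrals leads in \cite{marin} to the following problem.

Let $P$ be a probability measure on $\R^N$ with a continuous density $\rho$, and let $\E$ denote expectation under $P$. In particular, $\E\rho=\int\rho^2\df x$. An {\em assignment} is a measurable map $s:\R^N\to\{1,\dots,K\}$ whose clusters have positive probabilities $w_k:=P(s=k)$. Cluster $k$ has conditional density
$$\rho^s_k(x)\;:=\;\rho(x)\,[s(x)=k]\,/\,w_k,$$
where $[\cdot]$ is the indicator. The problem is to minimize the {\em continuous Gini criterion}
\begin{equation}\label{eq:gini}
\sum_k w_k\Big(1-\int\rho^s_k(x)^2\df x\Big).
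\end{equation}
This equals $1-L(s)$, so one may instead maximize
\begin{equation}\label{eq:L}
L(s)\;:=\;\sum_k\frac1{w_k}\int_{s=k}\rho(x)^2\df x .
\end{equation}

\subsection{Earlier results on mode isolation}\label{sec:known}

\subsubsection{Discrete features}

With a histogram in place of $\rho$ and sums in place of integrals, \eqref{eq:gini} is the usual Gini criterion for decision trees. Its bias was found by Breiman \cite{breiman}.

\begin{theor}[Breiman]
For $K=2$, the discrete Gini criterion is minimized by separating a most frequent feature value from all other values.
\end{theor}

Cicalese and Laber \cite[Section 4.1]{cicalese} treat the discrete problem for more clusters. Neither result is used below.

\subsubsection{Continuous features}

Let $M:=\sup_x\rho(x)$. We take $M$ finite, as the construction in \cite{marin} requires; see Section~\ref{sec:discussion} for $M=\infty$. For $0\le\varepsilon<M$ put
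$$U_\varepsilon\;:=\;\{x \;|\; \rho(x)\ge M-\varepsilon\},$$
so that $U_0$ is the set of global modes. Let $s_\varepsilon$ equal $1$ on $U_\varepsilon$ and $2$ elsewhere.

Theorem 2 of \cite{marin} says that for $K=2$ it is optimal to separate $U_0$ from its complement. A single point carries no conditional density, so the statement is understood as a limit. Its precise form \cite[Lemma 2]{marin} is
\begin{equation}\label{eq:claim}
\sup_s L(s)\;=\;\lim_{\varepsilon\to0}L(s_\varepsilon)\;=\;\E\rho+M .
\end{equation}
The claim about $s_\varepsilon$ tacitly assumes $P(U_0)=0$. Section~\ref{sec:discussion} shows that it is false whenever $P(U_0)>0$. The theorem also appears in \cite[Theorem 5]{tang}, by the same authors. We know of no independent proof.

\section{Breiman's bias (two clusters)}\label{sec:main}

Section~\ref{sec:proof} proves \eqref{eq:claim} directly from definition \eqref{eq:L}. Section~\ref{sec:compare} compares the argument with the original one.

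\subsection{Swapping the weights}\label{sec:proof}

\begin{theor}[Breiman's bias, after \cite{marin}]\label{th:main}
Let $K=2$ and let $\rho$ be continuous and bounded. Then
$$\sup_s L(s)\;=\;\E\rho+M.$$
This value is approached as $\varepsilon\to0$ whenever the first cluster lies in $U_\varepsilon$ and its probability tends to zero. In particular, \eqref{eq:claim} holds if $P(U_0)=0$.
\end{theor}

\begin{proof}
Let $a_k$ be the mean of $\rho$ in cluster $k$,
\begin{equation}\label{eq:a}
a_k\;:=\;\E(\rho\,|\,s=k)\;=\;\frac1{w_k}\int_{s=k}\rho^2\df x\;\in\;[0,M].
\end{equation}
Then $L(s)=a_1+a_2$ and $\E\rho=w_1a_1+w_2a_2$. Since $w_1+w_2=1$, subtraction swaps the weights:
\begin{equation}\label{eq:swap}
\boxed{\;L(s)-\E\rho\;=\;w_2\,a_1+w_1\,a_2.\;}
\end{equation}
This average of $a_1$ and $a_2$ is at most $M$. If the first cluster lies in $U_\varepsilon$, the average is at least $(1-w_1)(M-\varepsilon)$, which tends to $M$ as $\varepsilon,w_1\to0$.

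Such clusters exist: for $0<\varepsilon<M$, continuity of $\rho$ gives balls in $U_\varepsilon$ of arbitrarily small positive probability. If $P(U_0)=0$, then $U_\varepsilon$ itself qualifies, because $P(U_\varepsilon)\downarrow P(U_0)$.
\end{proof}

Identity \eqref{eq:swap} also displays the cause of the bias. The mean density of each cluster is rewarded in proportion to the size of the other cluster. It therefore pays to make one cluster as dense as possible and the other as large as possible.

\subsection{Relation to the original proof}\label{sec:compare}

Two ingredients above come from \cite{marin}: viewing $L$ as a sum of conditional means bounded by $M$, and testing it on the sets $U_\varepsilon$. The original proof, which is also elementary, continues as follows.
\begin{enumerate}
\item It orders the clusters so that $a_2\le a_1$.
\item It derives $a_2\le\E\rho\le a_1$ from a lemma on the mediant of two fractions, and adds the bounds $a_2\le \E\rho$ and $a_1\le M$.
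\item It uses $a_2\to\E\rho$ along $s_\varepsilon$, a limit of a ratio of integrals whose verification is left to the reader.
\item It proves $a_1\to M$ along $s_\varepsilon$ and adds the two limits.
\end{enumerate}
The mediant inequality records that $\E\rho$ lies between $a_1$ and $a_2$, but forgets the weights that say where. Keeping them gives \eqref{eq:swap}, which supplies the upper and lower bounds together. The ordering, the auxiliary lemma and the limit in step 3 all disappear. The only fact needed about $a_2$ is $0\le a_2\le M$.

\section{Nearly optimal partitions (many clusters)}\label{sec:many}

Theorem~\ref{th:main} says that isolating the mode is sufficient for near-optimality. This section shows that it is also necessary, for every $K\ge2$. The case $K>2$ is sketched in \cite{marin} by considering pairs of clusters in an optimal solution. The subtraction in \eqref{eq:swap} treats all clusters at once and does not require an optimum to exist.

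Define $a_k$ by \eqref{eq:a} and number the clusters so that $w_K$ is largest. Two quantities measure how far the other clusters are from being small and from sitting at the mode:
$$u\;:=\;1-w_K,\qquad \delta\;:=\;\sum_{k<K}(M-a_k).$$
Also put
$$D:=M-\E\rho,\qquad \Delta(s):=\E\rho+(K-1)M-L(s).$$
Being integrable, $\rho$ has infimum $0$. By continuity the open set $\{0<\rho<M\}$ is then non-empty, so
\begin{equation}\label{eq:D}
P(U_0)<1\qquad\text{and}\qquad D>0.
\end{equation}

\begin{theor}[Mode isolation is necessary]\label{th:many}
Let $K\ge2$ and let $\rho$ be continuous and bounded. Every assignment satisfies
\begin{equation}\label{eq:bounds}
\max\{uD,\;\delta/2\}\;\le\;\Delta(s)\;\le\;uM+\delta .
\end{equation}
Moreover, $\sup_sL(s)=\E\rho+(K-1)M$. The supremum is not attained, and a sequence of assignments approaches it if and only if $u\to0$ and $\delta\to0$.
\end{theor}

\begin{proof}
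As before, $L(s)-\E\rho=\sum_k(1-w_k)a_k$. The coefficients add up to $K-1$, so
\begin{equation}\label{eq:gap}
\Delta(s)\;=\;\sum_k(1-w_k)(M-a_k),
\end{equation}
a sum of non-negative terms. The last term is at most $uM$. For $k<K$ we have $w_k\le1/2$, so the other terms add up to a number between $\delta/2$ and $\delta$. Finally, $1-w_k\ge u\ge uw_k$ for every $k$, whence
$$\Delta(s)\;\ge\;u\sum_kw_k(M-a_k)\;=\;uD\;>\;0.$$
This proves \eqref{eq:bounds}. Now take $K-1$ disjoint balls in $U_\varepsilon$, of total probability at most $\min\{\varepsilon,1/2\}$, as the first $K-1$ clusters. Then $u\le\varepsilon$ and $\delta\le(K-1)\varepsilon$, so $\inf_s\Delta(s)=0$. The remaining claims follow from \eqref{eq:bounds} and $D>0$.
\end{proof}

By Markov's inequality, each cluster $k<K$ satisfies
$$P(\rho<M-t\;|\;s=k)\;\le\;2\Delta(s)/t\qquad(t>0).$$
Thus, in a nearly optimal partition, every cluster but one is small and has most of its mass where the density is close to $M$.

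\textbf{Scope:} Like Theorem 2 of \cite{marin}, these results concern criterion \eqref{eq:gini}. The passage from the finite-sample objective \eqref{eq:kkm} to \eqref{eq:gini} is an approximation which, as \cite{marin} points out, breaks down for very small clusters. Our proofs neither use it nor strengthen it.

\section{Discussion (assumptions on the density)}\label{sec:discussion}

The condition $P(U_0)=0$ in the last sentence of Theorem~\ref{th:main} cannot be weakened. Suppose that $p:=P(U_0)>0$. By \eqref{eq:D} we also have $p<1$. The cluster probabilities of $s_\varepsilon$ tend to $p$ and $1-p$, so \eqref{eq:bounds} gives
$$\liminf_{\varepsilon\to0}\Delta(s_\varepsilon)\;\ge\;\min\{p,1-p\}\,D\;>\;0.$$
Hence \eqref{eq:claim} holds if and only if $P(U_0)=0$, and Theorem~\ref{th:main} covers every case in which it is true. When the density has a flat top, the optimal value is still $\E\rho+M$, but it is approached by isolating a vanishing piece of the top.

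\begin{example}[Trapezoid]
On $\R$, let $\rho=1/2$ on $[-1/2,1/2]$, let it fall linearly to zero at $\pm3/2$, and let it vanish beyond. Separating the whole top from the rest gives $w_1=w_2=1/2$, $a_1=1/2$ and $a_2=1/3$. Therefore $L(s_0)=5/6$ and $\E\rho=5/12$, whereas $\sup_sL(s)=11/12$.
\end{example}

If $\rho$ is continuous and unbounded, then $s_\varepsilon$ is undefined, but the bias is immediate. For $t>0$ take $\{\rho>t\}$ as the first cluster. Both clusters have positive probability, since the open sets $\{\rho>t\}$ and $\{0<\rho<t\}$ are non-empty. Then $L(s)\ge a_1\ge t$, so these partitions approach $\sup_sL(s)=\infty$ as $t\to\infty$.

\section{Conclusions}

Breiman's bias for the continuous Gini criterion follows from one subtraction: removing the constant $\E\rho$ from the objective leaves an average of the clusters' mean densities with swapped weights. This proves the theorem of \cite{marin} without auxiliary lemmas. The same subtraction determines exactly when the original limit formula holds, and characterizes the nearly optimal partitions for any number of clusters.

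\end{document}
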